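# Sharp conditions for linearizing U-statistics in complex surveys, with an application to Bayesian jackknife empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much must be assumed about a sampling design for a weighted U-statistic, with a bounded kernel of degree $m$, to be asymptotically linear. Suppose only that the weights estimate bounded population means at the rate $n^{-1/2}$. Then linearization holds for rank-type kernels, and for kernels of Hölder smoothness $\beta>d(m-1)/(2m)$ in $d$-dimensional data. This threshold is sharp. For arbitrary bounded kernels and Hájek weights, a moment condition on the inclusion probabilities up to order $m+2$ gives linearization. Order $m+1$ gives root-$n$ consistency but not linearization, and order $m$ does not guarantee a consistent estimator. We also find the critical smoothness for every order between $2$ and $m$. The lower bounds apply to all estimators. They are worst-case bounds over kernels and populations, with sampling fractions tending to zero. Under our sufficient conditions, a central limit theorem and a suitable variance estimator for one total imply that a Bayesian jackknife empirical likelihood posterior has asymptotically correct coverage.

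**Keywords.** Bayesian inference; Jackknife empirical likelihood; U-statistic; Inclusion probability; Calibration weight; Minimax lower bound.

## 1 Introduction

Variances, inequality indices and rank correlations are routinely estimated from survey samples, and all are built from U-statistics. Empirical likelihood (Owen, 1988) was adapted to unequal probability sampling by Chen and Sitter (1999) and Wu and Rao (2006), and to U-statistics by Jing, Yuan and Zhou (2009). Bayesian versions are due to Lazar (2003) and Cheng and Zhao (2019) for independent data, and to Rao and Wu (2010) and Zhao et al. (2020) for surveys.

Shang and Chen (2023) combined these developments. They aim at a normal limit for the posterior of a U-statistic parameter under general designs, using only design conditions of the kind needed for a total. Their argument applies a central limit theorem for totals to jackknife pseudo-values. Pseudo-values depend on the whole sample, however, so this step needs a design-based version of the projection theorem of Hoeffding (1948). We ask when such a theorem is true.

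Existing answers assume much more than is needed for totals. A direct variance calculation for a kernel of degree $m$ involves inclusion probabilities of order $2m$. The theory of Breidt and Opsomer (2000) for nonlinear estimators imposes conditions of order four. So do the functional limit theorems of Boistard, Lopuhaä and Ruiz-Gazen (2017), which also take the population to be independent and identically distributed. Han (2022) treats weighted U-processes for such populations, with inclusion probabilities bounded away from zero and selection independent of the responses given the design variables. In the negative direction, Chen (2026) shows that low-order inclusion probabilities do not determine asymptotic normality of a total. Our question is the next one: once totals behave well, what else is needed?

We answer it for bounded kernels and fixed finite populations.

1. For rank-type kernels and sufficiently smooth kernels, nothing else is needed. Root-$n$ consistency for bounded means implies linearization, for any design and any positive weights (Theorem 3.1).
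2. For arbitrary kernels and Hájek weights, the order of inclusion probabilities that must be controlled is $m+2$. Each order $t\le m$, from $t=2$ on, has an explicit critical smoothness (Theorem 3.2).
3. In the worst case over kernels and populations, no estimator improves these orders or thresholds (Theorem 3.3). Below the first threshold, the weighted U-statistic can fail even when every total is asymptotically distributed as under simple random sampling (Theorem 3.4).

Several tools are borrowed. Lemma A.1 is a finite-dimensional form of the factorization theorems of Nikishin (1970) and Maurey (1974). We prove it by combining the log-optimality inequality of Bell and Cover (1980) with the truncation argument familiar from Grothendieck's inequality. Our counterexamples use the classical construction of $t$-wise independent variables over finite fields (Joffe, 1974), the sunflower lemma in the manner of Erdős and Tetali (1990), and the sampling argument of Newman (1991).

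Section 2 defines the estimator and the posterior. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

The population $U=\{1,\dots,N\}$ carries fixed values $y_1,\dots,y_N$. A sample $s$ is drawn with inclusion probabilities $\pi_i$. Each sampled unit receives a weight $w_i=w_i(s)>0$, with $\sum_{i\in s}w_i=1$. Examples are the Hájek weights $w_i\propto1/\pi_i$ and normalized calibration weights.

The number $n\le N$ is the sample size, or any other effective size. Limits are taken as $n\to\infty$ along arbitrary sequences of populations, designs, weights and kernels. All probabilities refer to the design.

Put
$$
P=\frac1N\sum_{i\in U}\delta_i,\qquad \hat P=\sum_{i\in s}w_i\delta_i .
$$
We write $Q_1\cdots Q_kg$ for the integral of $g$ against a product of $k$ measures, leaving any further arguments of $g$ free. Let $h$ be a symmetric kernel of fixed degree $m\ge2$ with $|h|\le1$, regarded as a function of units through their $y$-values. Define
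$$
\theta=P^mh,\qquad \hat\theta=\hat P^mh,\qquad h_1=P^{m-1}h,\qquad \psi=m(h_1-\theta).
$$
The linearization remainder is
$$
R=\hat\theta-\theta-\hat P\psi=\sum_{k=2}^m\binom mk(\hat P-P)^kP^{m-k}h. \tag{1}
$$
We call $h$ *linearizable* if $R=o_p(n^{-1/2})$.

Omitting tuples with repeated units changes $\theta$ by $O(1/N)$ and $\hat\theta$ by $O(\sum w_i^2)$. The latter is $O_p(1/n)$ under our conditions, so the results apply equally to the U-statistic form.

### 2.1 Weighted pseudo-values

Let $\hat\theta_{-i}$ be the estimate obtained by deleting unit $i$ and renormalizing the weights. We use the pseudo-values
$$
v_i=\{\hat\theta-(1-w_i)\hat\theta_{-i}\}/w_i,\qquad \bar v=\sum_{i\in s}w_iv_i .
$$
Weighted deletion of this kind is standard in variance estimation (Berger and Skinner, 2005).

Shang and Chen (2023) instead compute pseudo-values from the unweighted statistic and weight them afterwards. That can be inconsistent. For the variance kernel their pseudo-values are $\{n(y_i-\bar y)^2-S_y^2\}/(n-2)$, where $\bar y$ and $S_y^2$ are the unweighted sample mean and variance. For bounded $y$ and consistent weights, the weighted mean of these values is
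$$
\theta+(\bar y-Py)^2+o_p(1).
$$
It misses $\theta$ whenever the design shifts the unweighted mean.

### 2.2 The posterior

Let $\hat V(f)$ be a variance estimator for $\hat Pf$, and put
$$
\hat\sigma^2=\hat V(v-\bar v),\qquad \hat S^2=\hat P(v-\bar v)^2,\qquad n^*=\hat S^2/\hat\sigma^2 .
$$
The jackknife pseudo-empirical log-likelihood ratio is
$$
\ell(\vartheta)=n^*\sup\Big\{\sum_{i\in s}w_i\log\frac{p_i}{w_i}:\ p_i>0,\ \sum_{i\in s}p_i=1,\ \sum_{i\in s}p_iv_i=\vartheta\Big\},
$$
with $\sup\emptyset=-\infty$. Under a flat prior, the posterior $\Pi$ has density proportional to $\exp\ell(\vartheta)$.

## 3 Main results

We use two classes of kernels.

For $y_i\in[0,1]^d$ and fixed $\beta>0$, let $b=\lceil\beta\rceil-1$. The class $\mathcal H(\beta,d)$ consists of the symmetric kernels whose partial derivatives up to order $b$ are bounded by one, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant one.

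A *comparison kernel* is a function of a fixed number $\kappa$ of indicators $1\{u_e(y)<u_e'(y')\}$. Here $y$ and $y'$ are two different arguments of the kernel, and $u_e,u_e'$ are arbitrary real functions.

### 3.1 Linearization under a condition on totals

**(C1)** For every sequence of variables $f:U\to[-1,1]$, we have $\hat Pf-Pf=O_p(n^{-1/2})$.

This condition involves no moments and no inclusion probabilities. Since additive kernels are included, it is necessary for root-$n$ consistency of $\hat\theta$ over all populations.

Hájek weights satisfy (C1) whenever $\pi_{ik}\le\pi_i\pi_k$ for $i\neq k$ and $\sum_U\pi_i^{-1}=O(N^2/n)$. Indeed, put $\xi_i=1\{i\in s\}/\pi_i-1$. Then $E(\sum\xi_i)^2\ge0$ gives $\sum_{i,k}|E\xi_i\xi_k|\le2\sum\pi_i^{-1}$.

The condition also passes to any weights within $O_p(n^{-1/2})$ of these in total variation. This covers calibration weights $w_i\propto\pi_i^{-1}F(\lambda^{\mathsf T}x_i)$ with bounded $x_i$, smooth $F$, $F(0)=1$ and $\lambda=O_p(n^{-1/2})$.

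**Theorem 3.1.** *Assume (C1).*

*(a) If $h\in\mathcal H(\beta,d)$, then $R=O_p(n^{-\gamma})$ for every $\gamma<1$ with $\gamma\le m\beta/\{(m-1)d\}$. In particular, $h$ is linearizable if*
$$
\beta>\frac{d(m-1)}{2m}.
$$

*(b) If $h$ is a comparison kernel, then $R=O_p(n^{-1}\log^\kappa n)$.*

*(c) If $N/n$ is bounded, then $R=O_p(n^{-1/2})$ for every bounded kernel, and kernels in $\mathcal H(\beta,d)$ are linearizable for every $\beta>0$.*

### 3.2 Linearization under conditions on inclusion probabilities

Let $D=N^{-1}\sum_{i\in s}\pi_i^{-1}\delta_i$ be the Horvitz–Thompson measure, and let $t\ge2$.

**(C2) of order $t$.** There is a constant $K$ such that, for all integers $j\ge1$ and $l\ge0$ with $2j+l\le t$, and all $g:U^{j+l}\to[-1,1]$,
$$
E\,D^l\big[\{(D-P)^jg\}^2\big]\le Kn^{-j}.
$$

The left side depends on the design only through inclusion probabilities of order at most $t$. For $t=2$ the condition says that bounded means have variance $O(1/n)$.

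We show in the Appendix that (C2) of order $t$ holds if, for some constants $c,K'>0$,
$$
\pi_i\ge cn/N,\qquad \Big|E\prod_{i\in A}\xi_i\Big|\le K'n^{-\lfloor|A|/2\rfloor}\quad\text{for all }A\subset U\text{ with }|A|\le t. \tag{2}
$$
For $t=4$, (2) follows from the design conditions of Boistard et al. (2017).

For $2\le t\le m$, define
$$
\mu_t=1+\frac{\lfloor t/2\rfloor}{m-\lceil t/2\rceil},\qquad \beta_t^*=\frac d{2\mu_t}.
$$

**Theorem 3.2.** *Assume (C2) of order $t$, and let the weights be the Hájek weights.*

*(a) If $t=m+2$, then $R=O_p(n^{-1})$ for every bounded kernel.*

*(b) If $t=m+1$, then $R=O_p(n^{-1/2})$ for every bounded kernel, and kernels in $\mathcal H(\beta,d)$ are linearizable for every $\beta>0$.*

*(c) If $2\le t\le m$ and $h\in\mathcal H(\beta,d)$, then $R=O_p(n^{-\gamma})$ for every $\gamma<1$ with $\gamma\le\mu_t\beta/d$. In particular, $h$ is linearizable if $\beta>\beta_t^*$.*

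Table 1 lists the first thresholds. The threshold equals $d/4$ at $t=m$ and drops to zero at $t=m+1$.

**Table 1.** Critical smoothness divided by $d$. A dash means that every bounded kernel is linearizable.

| | $t=2$ | $t=3$ | $t=4$ | $t=5$ | $t=6$ |
|---|---|---|---|---|---|
| $m=2$ | 1/4 | 0 | – | – | – |
| $m=3$ | 1/3 | 1/4 | 0 | – | – |
| $m=4$ | 3/8 | 1/3 | 1/4 | 0 | – |
| $m=5$ | 2/5 | 3/8 | 3/10 | 1/4 | 0 |

### 3.3 Sharpness

An *estimator* is any function of the labelled sample, the design and the kernel. We call a design *$t$-exact* if its inclusion probabilities up to order $t$ are those of ordinary stratified sampling, with one unit drawn from each of $n$ equal strata. Such a design satisfies (C1), and (C2) of order $t$.

**Theorem 3.3.** *In each case below there is a constant $c>0$ with the following property. For infinitely many $n$, there are an equal probability design of size $n$, a kernel, and a finite family of populations such that $\hat P\psi=0$ for every population and every sample, while every estimator $T$ satisfies*
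$$
\Pr(|T-\theta|\ge c\,\varepsilon_n)\ge1/4
$$
*for at least one of the populations.*

*(a) The design is $m$-exact, $|h|\le1$, and $\varepsilon_n=1$.*

*(b) The design is $(m+1)$-exact, $|h|\le1$, and $\varepsilon_n=n^{-1/2}$.*

*(c) For $t=2$ or $t=m$, the design is $t$-exact, $h\in\mathcal H(\beta,d)$, and $\varepsilon_n=n^{-\mu_t\beta/d}$.*

*(d) For $2<t<m$ and any fixed $\eta>0$, the design satisfies (C2) of order $t$, $h\in\mathcal H(\beta,d)$, and $\varepsilon_n=n^{-\mu_t\beta/d-\eta}$.*

Because $\hat P\psi=0$, the bound applies both to the error of $T$ and to its linearization remainder. Hence the order $m+2$ cannot be lowered, and neither can any threshold $\beta_t^*$. For $\beta<\beta_t^*$ no estimator is uniformly root-$n$ consistent, and the weighted U-statistic attains the optimal exponent $\mu_t\beta/d$.

Assuming a central limit theorem for all totals does not lower the threshold of Theorem 3.1(a).

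**Theorem 3.4.** *For all large $n$ there are a population, a design of size $n$ and a kernel $h\in\mathcal H(\beta,d)$ with the following properties. Uniformly over all $f:U\to\mathbb R$, the law of $\sum_{i\in s}f_i$ is within $o(1)$, in Kolmogorov distance, of its law under simple random sampling. Nevertheless, with weights $1/n$, every sample gives*
$$
\hat\theta-\theta\ge c\,n^{-m\beta/\{(m-1)d\}}(\log n)^{-2\beta/d},
$$
*where $c>0$ does not depend on $n$.*

### 3.4 Bayesian jackknife empirical likelihood

The last condition concerns linear statistics only.

**(C3)** We have $\hat P\psi/\sigma_n\to N(0,1)$ in distribution, where $n\sigma_n^2$ is bounded away from zero and infinity. The estimator $\hat V$ is a nonnegative definite quadratic form with $\hat V(\psi)/\sigma_n^2\to1$ in probability. There is $A_n=O_p(1)$ such that $n\hat V(f)\le A_n\hat Pf^2$ for all $f$.

**Theorem 3.5.** *Assume (C3) and one of the sufficient conditions for linearizability in Theorems 3.1 and 3.2. Then*
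$$
\|\Pi-N(\bar v,\hat\sigma^2)\|_{\rm TV}\to0\ \text{ in probability},\qquad (\bar v-\theta)/\hat\sigma\to N(0,1)\ \text{ in distribution}.
$$
*Consequently $\Pi((-\infty,\theta])$ is asymptotically uniform on $(0,1)$, and every fixed posterior quantile has asymptotically correct design-based coverage.*

Uniformity of this posterior probability is the design-based counterpart of the validity criterion of Monahan and Boos (1992).

## 4 Examples

### Example 4.1: probability weighted moment and variance

The kernels $\max(y,y')/2$ and $(y-y')^2/2$ of Shang and Chen (2023) are Lipschitz on $[0,1]^2$. The threshold for $m=2$ and $d=1$ is $1/4$. Theorem 3.5 therefore applies to both kernels under (C1) and (C3), with design weights or calibration weights.

### Example 4.2: rank statistics

Kendall's tau, Spearman's rho and Hoeffding's independence statistic have comparison kernels, of degrees two, three and five. Under (C1) alone, all three are linearizable. Ties are allowed. For the last statistic, a direct variance calculation would involve inclusion probabilities of order ten.

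### Example 4.3: a design that fails

Arrange $q^2$ units as the plane over the field with $q$ elements, and sample a random non-vertical line. The first- and second-order inclusion probabilities are those of drawing one unit independently from each column.

Let each $y$-value be a point of the plane, and let the kernel be an oscillating function of the slope between two points. The sampled values can form a line for two reasons. The population values may fill the plane in a linear pattern, or they may all lie on that line. The two populations have very different $\theta$, but the sample cannot distinguish them. This is Theorem 3.3(a) for $m=2$.

## 5 Conclusion

For bounded kernels that are rank-type or sufficiently smooth, the large-sample theory of totals carries over to U-statistics with no further assumption on the design. For general bounded kernels it carries over once inclusion probabilities are controlled to order $m+2$. The order and the smoothness thresholds are optimal.

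Some points remain open. We have not treated unbounded kernels, and our worst-case kernels vary with $n$. For $2<t<m$ we have not settled the boundary case $\beta=\beta_t^*$, and the designs in Theorem 3.3(d) satisfy (C2) but are not claimed to be $t$-exact.

## Appendix A. Proofs

Write $\Delta=\hat P-P$ when (C1) is assumed, and $\Delta=D-P$ when (C2) is assumed. In both cases $\sqrt n\,\Delta f$ is tight, uniformly over $|f|\le1$. Constants $C$ do not depend on $n$.

**Lemma A.1.** *For each $\epsilon>0$ there is $C$ such that, for large $n$, some event $\Omega$ of probability at least $1-\epsilon$ has the following properties. On $\Omega$, the total mass of $|\Delta|$ is at most $3$. For every map $\varphi$ from $U$ into a Euclidean space,*
$$
E\,1_\Omega\|\Delta\varphi\|^2\le Cn^{-1}\max_i\|\varphi(i)\|^2 .
$$

*Proof.* Let $\epsilon'=\epsilon/56$. Choose $L_0$ so that the vector $X=\sqrt n\,\Delta/L_0\in\mathbb R^N$ satisfies $\Pr(|X^{\mathsf T}f|>1)\le\epsilon'$ for all $|f|\le1$.

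Let $\mathcal A$ be the compact convex set of nonnegative definite $N\times N$ matrices with diagonal entries at most one. The sample space is finite, so some $A_*$ maximizes $E\log(1+X^{\mathsf T}AX)$ over $\mathcal A$. Put $Z=X^{\mathsf T}A_*X$. Differentiating along the segment from $A_*$ to $A$ gives
$$
E\frac{X^{\mathsf T}AX}{1+Z}\le E\frac Z{1+Z}\le1\qquad(A\in\mathcal A). \tag{A.1}
$$
It remains to show that $Z$ is bounded in probability.

Let $G\sim N(0,A_*)$ be independent of the sample. Choose $L\ge1$ such that $E[g^21\{|g|>L\}]\le\epsilon'$ for a standard normal $g$. Write $G=G'+G''$, where $G_i'=G_i1\{|G_i|\le L\}$. Conditioning on $G$ gives $\Pr(|X^{\mathsf T}G'|>L)\le\epsilon'$. The matrix $EG''G''^{\mathsf T}$ belongs to $\epsilon'\mathcal A$, so (A.1) gives
$$
E\frac{(X^{\mathsf T}G'')^2}{1+Z}\le\epsilon'.
$$

Given $X$, the variable $X^{\mathsf T}G$ is $N(0,Z)$, so $|X^{\mathsf T}G|\ge\sqrt Z/2$ with probability above $0.6$. If this happens and $Z>16L^2$, then either $|X^{\mathsf T}G'|>L$ or $(X^{\mathsf T}G'')^2/(1+Z)>1/32$. Therefore $0.6\Pr(Z>16L^2)\le33\epsilon'$, that is, $\Pr(Z>16L^2)\le55\epsilon'$.

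Let $\Omega$ be the event that $Z\le16L^2$ and $|\Delta|$ has mass at most $3$. The second requirement is automatic under (C1). Under (C2) it has probability tending to one, because $D1\to1$. Finally, apply (A.1) to the normalized Gram matrix of $\varphi$. ∎

Taking $\varphi(i)$ to be the $i$th coordinate vector shows that $\sum w_i^2=O_p(1/n)$.

**Lemma A.2.** *Let $k=r+j+l\le m$. Suppose that $(j,l)=(1,0)$ under (C1), or that $j\ge1$ and $2j+l\le t$ under (C2). Let $\varphi_1,\dots,\varphi_M$ be functions on $U$ with $\sum_a\varphi_a^2\le C$, and let*
$$
g=\sum_{a\in\{1,\dots,M\}^r}\varphi_{a_1}\otimes\cdots\otimes\varphi_{a_r}\otimes c_a ,
$$
*where each $c_a$ is a function of $j+l$ units with $|c_a|\le b$. For $r=0$ this means simply $|g|\le b$. Then, with $p=2/m$,*
$$
(E\,1_\Omega|\Delta^kg|^p)^{1/p}\le Cb\,(M/n)^{r/2}n^{-j/2}.
$$

*Proof.* Put $\varphi=(\varphi_1,\dots,\varphi_M)$. Apply the Cauchy–Schwarz inequality first over $a$ and then over the last $l$ arguments. On $\Omega$ this gives
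$$
|\Delta^kg|\le3^{l/2}\|\Delta\varphi\|^r\,Y,\qquad Y^2=\sum_a|\Delta|^l\big[(\Delta^jc_a)^2\big].
$$
Lemma A.1 gives $E1_\Omega\|\Delta\varphi\|^2\le C/n$.

We also have $E1_\Omega Y^2\le CM^rb^2n^{-j}$. Under (C1) this is Lemma A.1 again. Under (C2), use $|\Delta|\le D+P$ and expand the product. Arguments integrated against $P$ range over fixed units, so (C2) applies to each term with a value of $l$ that is no larger.

Hölder's inequality now gives the stated bound with exponent $2/(r+1)$ in place of $p$. This suffices, since $2/(r+1)\ge p$. ∎

### Proof of Theorems 3.1 and 3.2

Under (C2), expand $D^m(h-\theta)=\Delta\psi+R_D$. Here $R_D$ is the sum in (1), with $\Delta=D-P$ and kernel $h-\theta$. Since $\hat P=D/D1$ and $D1=1+O_p(n^{-1/2})$,
$$
R=(D1)^{-m}R_D+O_p(n^{-1}).
$$
Subtracting $\theta$ changes the norms of the kernel by at most a constant factor. In every case it therefore suffices to bound $\Delta^kg$ for $g=P^{m-k}h$ and $2\le k\le m$.

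*Bounded kernels.* Apply Lemma A.2 with $b=\|h\|_\infty$ and the following choices.

- For $t=m+2$, take $(r,j,l)=(0,2,k-2)$. The bound is $Cb/n$.
- For $t=m+1$, take $(r,j,l)=(0,1,k-1)$. The bound is $Cb/\sqrt n$.
- For bounded $N/n$, take $(r,j,l)=(k-1,1,0)$, with $\varphi_a$ the indicator of unit $a$ and $M=N$. The bound is again $Cb/\sqrt n$.

In the last two cases, suppose that $h\in\mathcal H(\beta,d)$. Partition $[0,1]^d$ into $M\asymp\log n$ equal cubes, and approximate $h$ by a kernel $h'$ that is constant on products of cubes. Then $\|h-h'\|_\infty\to0$, so $h-h'$ contributes $o_p(n^{-1/2})$. By Lemma A.2 with $(k-1,1,0)$, the kernel $h'$ contributes $O_p(M^{(k-1)/2}n^{-k/2})=o_p(n^{-1/2})$. This proves Theorem 3.1(c) and Theorem 3.2(a), (b).

*Hölder kernels.* We prove Theorem 3.2(c). Taking $t=2$ in the same argument proves Theorem 3.1(a). Put
$$
j=\lfloor t/2\rfloor,\qquad l=t-2j,\qquad r=m-j-l,\qquad \mu=\mu_t=1+j/r .
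$$
After lowering $\beta$, we may assume that $\gamma=\mu\beta/d<1$.

If $k\le j$, Lemma A.2 with $(0,k,0)$ gives $O_p(n^{-1})$. Otherwise put $r_k=\max(1,k-j-l)$ and $l_k=k-j-r_k$. Then $1\le r_k\le r$ and $0\le l_k\le l$.

Let $g^{(\nu)}$ be the piecewise Taylor approximation of $g$, of degree $\lceil\beta\rceil-1$, on the dyadic cubes of side $2^{-\nu}$. Then $\|g-g^{(\nu)}\|_\infty\le C2^{-\nu\beta}$. Put $g_0=g^{(0)}$ and $g_\nu=g^{(\nu)}-g^{(\nu-1)}$.

On each cube of level $\nu$, the function $g_\nu$ is a polynomial of bounded degree with absolute value at most $C2^{-\nu\beta}$. Its coefficients in the monomials rescaled to that cube are therefore at most $C2^{-\nu\beta}$. Take as the $\varphi_a$ the rescaled monomials on the level-$\nu$ cubes of $[0,1]^d$, each set to zero off its cube. There are $O(M)$ of them, where $M=2^{\nu d}$, and $\sum_a\varphi_a^2\le C$.

Lemma A.2 with $(r_k,j,l_k)$ bounds $(E1_\Omega|\Delta^kg_\nu|^p)^{1/p}$ by a constant times
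$$
B(M)=M^{-\beta/d}(M/n)^{r_k/2}n^{-j/2}.
$$
We have $B(1)\le n^{-1}$ and $B(n^\mu)\le n^{-\gamma}$. Since $\log B$ is affine in $\log M$,
$$
B(M)\le n^{-\gamma}(M/n^\mu)^{(1-\gamma)/\mu}\qquad(1\le M\le n^\mu).
$$

Let $\nu_0$ be the last level with $M\le n^\mu$. Because $p\le1$, the $p$th powers are subadditive, and the geometric sum over $\nu\le\nu_0$ gives $E1_\Omega|\Delta^kg^{(\nu_0)}|^p\le Cn^{-\gamma p}$. Also $|\Delta^k(g-g^{(\nu_0)})|\le Cn^{-\gamma}$ on $\Omega$. Since $\epsilon$ in Lemma A.1 is arbitrary, $\Delta^kg=O_p(n^{-\gamma})$.

*Comparison kernels.* Such a kernel is a linear combination, with bounded coefficients, of products of its $\kappa$ indicators. It suffices to treat one product.

Consider one indicator $1\{u(y_i)<u'(y_k)\}$. Sort the $2N$ numbers $u(y_i)$ and $u'(y_k)$, placing the $u'$-values first within ties. Cut the list into $2^J$ consecutive blocks, where $n\le2^J<2n$, each containing at most $3N/n$ entries. Replace the indicator by the indicator that the block of $u(y_i)$ strictly precedes the block of $u'(y_k)$.

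The error is at most $\langle\alpha(i),\alpha'(k)\rangle$, where $\alpha$ and $\alpha'$ are the coordinate vectors of the two blocks. We have $\|P\alpha\|^2\le3/n$, and $\|\Delta\alpha\|^2=O_p(1/n)$ by Lemma A.1. The same holds for $\alpha'$. Thus the error has integral $O_p(1/n)$ against every product of copies of $P$ and $\hat P$.

Classify a pair of block numbers by the first binary digit at which they differ. This writes the new indicator as an inner product of a vector depending on $i$ and a vector depending on $k$, each of squared norm at most $J$.

For each argument $a$ of the kernel, let $\phi_a$ be the tensor product of the vectors attached to it. The new product of indicators is $\Lambda(\phi_1,\dots,\phi_m)$, where $\Lambda$ sums over indices that each occur in exactly two factors. Repeated use of the Cauchy–Schwarz inequality gives
$$
|\Lambda(z_1,\dots,z_m)|\le\prod_a\|z_a\|.
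$$
Moreover $\prod_a\max\|\phi_a\|\le J^\kappa$. By Lemma A.1, each integration against $\Delta$ gains a factor $O_p(n^{-1/2})$. Every term of (1) contains at least two such integrations, which proves Theorem 3.1(b). ∎

### Proof that (2) implies (C2)

Write $D=P+\Delta$ in the last $l$ arguments. The left side of (C2) is then bounded by finitely many sums of the form
$$
N^{-k}\sum_{i_1,\dots,i_k}|E\xi_{i_1}\cdots\xi_{i_k}|,\qquad 2j\le k\le t.
$$
Each power $\xi_i^a$ is an affine function of $\xi_i$ with coefficients $O((N/n)^{a-1})$. Consider the tuples in which $u$ units occur once and $b$ units occur more than once. By (2) they contribute $O(n^{-(k-u-b)-\lfloor u/2\rfloor})$. Since $k-u\ge2b$, this is $O(n^{-\lfloor k/2\rfloor})$, and hence $O(n^{-j})$. ∎

### Proof of Theorem 3.3

**The designs.** Let $q>m$ be a large prime. Let $U=\{1,\dots,n\}\times\mathbb F_q$, with the first coordinate as stratum, so that $N=nq$. Given vectors $a_1,\dots,a_n\in\mathbb F_q^k$, draw $z$ uniformly from $\mathbb F_q^k$ and select
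$$
s=\{(x,\langle a_x,z\rangle):1\le x\le n\}.
$$
If every $t$ of the vectors are linearly independent, the design is $t$-exact.

We record a bound for ordinary stratified sampling. There $\Delta=n^{-1}\sum_x\Delta_x$, where the $\Delta_x$ are independent, centred, and of total variation at most $2$. Condition on the selections in a set $X$ of at most $l$ strata, and expand $(\Delta^jg)^2$ as a sum over $2j$ strata. A term has mean zero if some stratum outside $X$ occurs in it exactly once. Only $O(n^j)$ terms remain, so
$$
E\{(\Delta^jg)^2\mid\text{selections in }X\}\le Cn^{-j}\qquad(|g|\le1). \tag{A.2}
$$
In particular, a $t$-exact design satisfies (C2) of order $t$.

**Two indistinguishable families.** For now, let the $y$-values be elements of $U$. For $z'\in\mathbb F_q^k$, define two populations:
$$
y^A(x,u)=(x,u+\langle a_x,z'\rangle),\qquad y^B(x,u)=(x,\langle a_x,z'\rangle).
$$
Take $z'$ uniform and independent of $z$. In both cases the labelled data are the same function of $(z,\zeta)$, where $\zeta=z+z'$ under $A$ and $\zeta=z'$ under $B$. The pair $(z,\zeta)$ is uniform in both cases.

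Under $B$ the values are constant within strata, so $\hat P\psi=0$. Write $\theta_B(\zeta)$ for the parameter. Under $A$ the values are uniformly distributed on $U$, and our kernels will satisfy $h_1=0$. Then $\theta=0$ and $\psi=0$.

Suppose that
$$
\Pr\{|\theta_B(\zeta)|\ge2c\varepsilon_n\}\ge1/2. \tag{A.3}
$$
On this event, any $T=T(z,\zeta)$ is at distance at least $c\varepsilon_n$ from $0$ or from $\theta_B(\zeta)$. The two average error probabilities therefore sum to at least $1/2$, and some population has error probability at least $1/4$. It remains to choose the vectors and the kernel.

**A kernel for $k=m$.** Suppose that no $a_x$ is a multiple of the first coordinate vector. Suppose also that a fraction $\rho\ge1/2$ of the $m$-tuples of strata give bases of $\mathbb F_q^m$.

Given $(x_1,u_1),\dots,(x_m,u_m)$ whose vectors form a basis, let $\omega$ solve $\langle a_{x_i},\omega\rangle=u_i$ for all $i$, and put $H=\cos(2\pi\omega_1/q)$. Put $H=0$ for all other tuples. This kernel is symmetric.

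If $u_2,\dots,u_m$ are uniform, then $\omega$ is uniform on a hyperplane on which $\omega_1$ is not constant. So $h_1=0$ under $A$. Under $B$ we have $\theta_B=\rho\cos(2\pi\zeta_1/q)$. The probability that $|\cos(2\pi\zeta_1/q)|\ge1/2$ tends to $2/3$, so (A.3) holds with $\varepsilon_n=1$.

To obtain a Hölder kernel, identify $U$ with distinct points $p_i$ of a grid in $[0,1]^d$ of spacing $\tau\asymp N^{-1/d}$. Let $\chi$ be a smooth function supported in $(-1/2,1/2)^d$ with $\chi(0)=1$, and set
$$
h(y_1,\dots,y_m)=c_0\tau^\beta\sum_{i_1,\dots,i_m}H(i_1,\dots,i_m)\prod_{a=1}^m\chi\Big(\frac{y_a-p_{i_a}}\tau\Big). \tag{A.4}
$$
The summands have disjoint supports, so $h\in\mathcal H(\beta,d)$ for a small constant $c_0$. For this kernel, (A.3) holds with $\varepsilon_n=N^{-\beta/d}$.

**Parts (a) and (c).** For $t=m$, index the strata by $x\in\mathbb F_q$ and take $a_x=(x^{m-1},\dots,x,1)$. Any $m$ of these vectors are independent, and $N=n^2=n^{\mu_m}$.

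For $t=2$, index the strata by $x\in\mathbb F_q^{m-1}$ and take $a_x=(x,1)$. Any two of these vectors are independent, and $N=q^m=n^{\mu_2}$.

In both cases $\rho\to1$ as $q\to\infty$, and the construction above applies.

**Part (b).** Take $k=m+1$ and $a_x=(x^m,\dots,x,1)$ for $x\in\mathbb F_q$. The design is $(m+1)$-exact and $n=q$. For distinct $x_1,\dots,x_m$ put
$$
W=\sum_ix_i,\qquad V=\sum_i\frac{u_i}{\prod_{i'\ne i}(x_i-x_{i'})},\qquad H=\cos\frac{2\pi(W^2+V)}q ,
$$
and put $H=0$ otherwise. Under $A$, averaging over $u_2$ makes $V$ uniform, so $h_1=0$.

Under $B$, the quantity $V$ is a divided difference of the polynomial $\zeta_1x^m+\zeta_2x^{m-1}+\cdots$, and so equals $\zeta_1W+\zeta_2$. Translating all the $x_i$ by a common element shows that $W$ is uniform over tuples of distinct strata. A quadratic Gauss sum has modulus $\sqrt q$. Hence
$$
\theta_B=\rho\,q^{-1/2}\cos\{2\pi\zeta_2/q+\phi(\zeta_1)\}
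$$
for some phase $\phi(\zeta_1)$, where $\rho\to1$ is the fraction of tuples of distinct strata. This gives (A.3) with $\varepsilon_n=n^{-1/2}$.

**Part (d).** Let $j_0=\lfloor t/2\rfloor$ and $r=m-\lceil t/2\rceil$. Then $r-j_0=m-t\ge1$ and $r\le m-2$. Fix $0<\delta<1$ and put $n=\lfloor q^{(r-\delta)/j_0}\rfloor$, so that $n\ge q$. Whenever $j\ge1$ and $2j+l\le t$,
$$
n^jq^{j+l-m}\le(n/q)^{j_0}q^{t-m}\le q^{-\delta}. \tag{A.5}
$$

Choose $a_1,\dots,a_n$ independently and uniformly from $\mathbb F_q^m$. With probability tending to one, $\rho\ge1/2$ and no $a_x$ is a multiple of the first coordinate vector. For small $\delta$, we have $N^{-\beta/d}\ge n^{-\mu_t\beta/d-\eta}$ for large $q$. It therefore suffices to show that (C2) holds with probability tending to one, with $K$ independent of $q$.

Fix $(j,l)$. For a set $X$ of at most $l$ strata, let $W_X$ be the span of the $a_x$ with $x\in X$. Let $\mathcal C_X$ consist of the coefficient vectors $(c_x)_{x\notin X}$ with at most $j$ nonzero entries, and put $a(c)=\sum c_xa_x$. Let $Z_X$ count the nonzero $c\in\mathcal C_X$ with $a(c)\in W_X$.

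Each such $a(c)$ is uniform and independent of $W_X$. By (A.5), $EZ_X\le C(nq)^jq^{l-m}\le Cq^{-\delta}$. With probability tending to one, the average of $Z_X$ over the sets $X=\{x_1,\dots,x_l\}$, with $(x_1,\dots,x_l)$ uniform, is thus at most one.

*Claim.* There is a constant $K_1$ such that, with probability tending to one, the following holds for all $X$ and all $v\in\mathbb F_q^m$. The vectors $c\in\mathcal C_X$ with $a(c)\in v+W_X$ have at most $K_1$ different supports.

We use the sunflower lemma of Erdős and Rado (1960): among more than $i!(L-1)^i$ sets of size $i$, there are $L$ whose pairwise intersections all coincide. Fix $L\ge2$ and take $K_1$ large in terms of $L$ and $j$. If the claim fails, there are $L$ supports that consist of a common core $A_0$ and disjoint petals of a common size $b\ge1$.

Each petal has a nonzero linear combination lying in the span of $v$ and the $a_x$ with $x\in X\cup A_0$. This span has dimension at most $1+l+j-b$. There are at most $2q^{b-1}$ combinations up to a scalar multiple. Given the span, a specified petal therefore has this property with probability at most $2q^{j+l-m}$, independently for disjoint petals.

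By (A.5), summing over the petals gives at most $(2q^{-\delta})^L$. There are at most $Cq^mn^t\le Cq^{m+mt}$ choices of $(v,X,A_0,b)$. Taking $L>(m+mt)/\delta$ proves the claim.

Two vectors with the same support and the same coset differ by zero or by a vector counted in $Z_X$. So each coset of $W_X$ contains $a(c)$ for at most $K_1(1+Z_X)$ vectors $c\in\mathcal C_X$.

Now fix the $a_x$, and condition on the selections in the strata $x_1,\dots,x_l$ that form $X$. Let $F$ be $\Delta^jg$, with its last $l$ arguments set to those selected units. As a function of the remaining selections $u_x$, it is a sum of terms each involving at most $j$ strata. Its Fourier expansion therefore has the form
$$
F=\sum_{c\in\mathcal C_X}\hat F(c)\exp\Big(\frac{2\pi i}q\sum_xc_xu_x\Big).
$$
By Parseval's identity and (A.2), $\sum_c|\hat F(c)|^2\le Cn^{-j}$.

Under our design, the character indexed by $c$ equals $\exp(2\pi i\langle a(c),z\rangle/q)$. Conditionally, $z$ is uniform on a translate of $W_X^\perp$, so characters from different cosets of $W_X$ are orthogonal. The Cauchy–Schwarz inequality within each coset gives
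$$
E(F^2\mid\text{selections in }X)\le CK_1(1+Z_X)n^{-j}.
$$
The measure $D$ gives mass $1/n$ to the selected unit of each stratum. Averaging over $(x_1,\dots,x_l)$ therefore yields (C2). ∎

### Proof of Theorem 3.4

Take $N=\lceil n^{m/(m-1)}\log^2n\rceil$, and draw $B=\lceil N\log N\rceil$ independent simple random samples of size $n$. Regard their indicator vectors as points of $\mathbb R^N$.

For a class of sets of Vapnik–Chervonenkis dimension $V$, the expected uniform deviation of the empirical measure of $B$ independent points is at most $C\sqrt{V/B}$ (Devroye and Lugosi, 2001). Half-spaces have $V=N+1$. So the $B$ samples can be fixed in such a way that their empirical law agrees with simple random sampling on all half-spaces, up to $O((\log N)^{-1/2})$. Let the design choose one of these samples uniformly. This gives the statement about totals.

Let $H(i_1,\dots,i_m)=1$ if one of the $B$ samples contains all of $i_1,\dots,i_m$, and let $H=0$ otherwise. Then $\hat P^mH=1$ for every sample, whereas
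$$
P^mH\le B(n/N)^m=O(1/\log n).
$$
Put $y_i=p_i$ and define $h$ by (A.4). Then $\hat\theta-\theta\ge cN^{-\beta/d}$, as required. ∎

### Proof of Theorem 3.5

Put $\hat h_1=\hat P^{m-1}h$. We first show that
$$
\hat P(\hat h_1-h_1)^2=o_p(1). \tag{A.6}
$$
Note that (C2) implies (C1) for Hájek weights. There are three cases.

For Hölder kernels, approximate $h$ uniformly by a kernel that is constant on products of cells of a fixed finite partition. Applying (C1) to the cells gives $\sup|\hat h_1-h_1|=o_p(1)$.

For comparison kernels, use the block approximation from the proof of Theorem 3.1(b). For the approximating kernel, $\sup|\hat h_1-h_1|=O_p(J^\kappa n^{-1/2})$. The approximation error contributes $O_p(1/n)$ to $\hat P|\hat h_1-h_1|$. Boundedness then gives (A.6).

Under (C2) of order $m+2$, use the identity
$$
D^{m-1}h-h_1=\sum_{l=0}^{m-2}D^l(D-P)P^{m-2-l}h .
$$
Square each term, apply the Cauchy–Schwarz inequality to $D^l$, and integrate the free argument against $D$. Condition (C2) with $(1,l+1)$ bounds the result by $O_p(1/n)$. Since $D1\to1$, (A.6) follows.

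Deleting unit $i$ replaces $\hat P$ by $\hat P+w_i(1-w_i)^{-1}(\hat P-\delta_i)$. Also $\max w_i\to0$ in probability, because $\sum w_i^2=O_p(1/n)$. A binomial expansion gives, uniformly in $i$,
$$
v_i=\hat\theta+m\{\hat h_1(i)-\hat\theta\}+O(w_i).
$$
Thus the $v_i$ are bounded with probability tending to one, and
$$
\bar v=\hat\theta+O_p(1/n),\qquad \hat P(v-\bar v-\psi)^2=o_p(1).
$$

Since $\hat V^{1/2}$ is a seminorm, (C3) gives $\hat\sigma/\sigma_n\to1$ in probability. Linearizability then yields $(\bar v-\theta)/\hat\sigma\to N(0,1)$. Moreover $\hat S^2\ge n\hat\sigma^2/A_n$, so $\hat S^2$ is bounded away from zero in probability.

By Lagrange duality,
$$
\ell(\vartheta)=-n^*\max_\lambda\sum_{i\in s}w_i\log\{1+\lambda(v_i-\vartheta)\}
$$
whenever the maximum is attained at a stationary point. Put $\vartheta=\bar v+u\hat\sigma$ and $\lambda=a\hat\sigma/\hat S^2$. Taylor expansion gives, uniformly for bounded $a$ and $u$,
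$$
n^*\sum_{i\in s}w_i\log\{1+\lambda(v_i-\vartheta)\}=-au-a^2/2+O_p(n^{-1/2}).
$$
The left side is concave in $a$. With probability tending to one, its maximum is therefore attained at a stationary point near $a=-u$. Hence $\ell(\bar v+u\hat\sigma)=-u^2/2+o_p(1)$, uniformly for bounded $u$.

The function $\ell$ is concave and nonpositive, and it vanishes at $\bar v$. Using its values at $u=\pm1$, we obtain, with probability tending to one,
$$
\ell(\bar v+u\hat\sigma)\le-|u|/4\qquad\text{for all }|u|\ge1 .
$$
It follows that $\int|\exp\ell(\bar v+u\hat\sigma)-e^{-u^2/2}|\,du=o_p(1)$, which proves convergence in total variation. Finally, with $\Phi$ the standard normal distribution function,
$$
\Pi((-\infty,\theta])=\Phi\{(\theta-\bar v)/\hat\sigma\}+o_p(1),
$$
and this is asymptotically uniform. ∎
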